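# The Cost of Certifying a Quantum Channel Is NP-Hard to Approximate, and Its Growth Rate Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** For distributions and quantum states, the cost of testing identity to a given reference is essentially determined by its spectrum. Fawzi, Flammarion, Garivier and Oufkir asked for such an instance-optimal theory for quantum channels. We show that there is no efficiently computable one unless P = NP. For every $\gamma\in(0,1/3)$ there is $c>0$ such that the following is NP-hard. Given a channel with input dimension $d$ and output dimension at most $d^\gamma$, decide whether $d^{1+\gamma}$ non-adaptive ancilla-free uses certify it to diamond distance $d^{-c}$, or whether every strategy needs $d^{2-\gamma}$ uses at distance $1/2$. For incoherent strategies and small $\gamma$, this is nearly the whole range of possible costs.

The source of the hardness is a dichotomy. Consider a fixed channel, with output dimension at least 2, acting next to a discarded system of dimension $D$. Certification at a fixed precision $\varepsilon\in(0,1)$ costs $\Theta(D)$ uses if $\varepsilon$ is above a threshold determined by the channel, and $\tilde\Theta(D^2)$ uses if it is below. Using MIP\* = RE, we prove that it is undecidable which case holds.

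## 1 Introduction

In channel certification, a tester receives the description of a reference channel $\mathcal N_0$ and black box access to a channel $\mathcal N$. It must decide whether $\mathcal N=\mathcal N_0$ or $\|\mathcal N-\mathcal N_0\|_\diamond\ge\varepsilon$, with as few uses of the box as possible. Fawzi, Flammarion, Garivier and Oufkir [FFGO23] studied two references with incoherent strategies. The cost is linear in the input dimension $d$ for a unitary channel, and quadratic for the completely depolarizing channel. They viewed this as a first step toward *instance optimality*, a tester whose cost adapts to every reference, and asked how to achieve it.

For distributions [VV17] and states [CLO22, CHLL22, OW25], this goal has been reached. An explicit function of the spectrum gives the cost, up to logarithmic factors and some slack in the precision, and an explicit tester attains it. We show that channels behave differently.

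**Contribution.** Our main result (Thm. 4.3) is that it is NP-hard to tell whether the cost of a given channel is nearly linear or nearly quadratic in $d$. The easy instances are easy for non-adaptive ancilla-free strategies, even at an inverse polynomial precision. The hard instances are hard at constant precision, even with entangled inputs and quantum memory.

Consequently, unless P = NP, no polynomial-time formula approximates the cost within a factor $d^{1-\delta}$, for any fixed $\delta>0$. Unless NP ⊆ BQP, no polynomial-time tester comes within this factor of the optimum on every reference (Cor. 4.4). Our instances have small output dimension. For such channels, a tester designed only for the worst case is already within a factor close to $d$ of the incoherent optimum (Lem. 3.3).

The instances have the form $\mathcal G\otimes\mathrm{Tr}_D$. Certifying this channel is a test for crosstalk: the device must implement $\mathcal G$ whatever the state of a $D$-dimensional spectator that is never read. We determine the growth of the cost in $D$ for every $\mathcal G$ with nontrivial output and every $\varepsilon\in(0,1)$ other than one threshold $\varepsilon_\star(\mathcal G)$ (Thm. 3.4). The threshold measures how far one can move from the reference without leaving the span of its Kraus operators.

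Trace preservation can impose arbitrary linear constraints on such moves. We use this freedom to encode hypergraph colouring, and also nonlocal games. The latter shows that the growth exponent of the cost is uncomputable (Thm. 5.1).

| Reference | Case | Upper bound | Lower bound |
|---|---|---|---|
| $\mathcal G\otimes\mathrm{Tr}_D$ | $\varepsilon>\varepsilon_\star$ | $O(D)$, incoherent | $\Omega(D)$, all strategies |
| $\mathcal G\otimes\mathrm{Tr}_D$ | $\varepsilon<\varepsilon_\star$ | $O(D^2)$, ancilla-free | $\Omega(D^2)$, incoherent; $\Omega(D^2/\log^2D)$, all strategies |
| Built from a hypergraph | not 2-colourable | $d^{1+\gamma}$ at precision $d^{-c}$, ancilla-free | |
| Built from a hypergraph | 2-colourable | | $d^{2-\gamma}$ at precision $1/2$, all strategies |

*Table 1: The bounds of Thms. 3.4 and 4.3. In the first two rows, $\mathcal G$ and $\varepsilon\in(0,1)$ are fixed.*

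**Related work.** Rosenthal et al. [RAS+24] proved an upper bound $\tilde O(d^2d_{\rm out}^{1.5}/\varepsilon^2)$ for every reference. Chen, Wang and Zhang [CWZ26] settled unitary references in three access models. For the depolarizing channel with coherent access, Ghosh, Jackson and Datta [GJD26] proved a lower bound quadratic in $d$ for parallel strategies, and one linear in $d$ for adaptive strategies. MIP\* = RE [JNVWY20] has been applied to channel capacities in [BMZ26]. We know of no earlier hardness result for the cost of certifying a given channel.

Several ingredients are borrowed. Hiding a perturbation along a random input direction, and mixing it with the null channel, both come from [FFGO23]. Tests based on the Kraus span appear in [KPP21] and, for unitaries, in [CWZ26]. Our reduction uses Reed–Muller local decoding [BFLS91], the expander-walk bias amplification of Rozenman and Wigderson (see [Ta17]), and reweighting of pseudo-expectations [BKS17]. It rounds almost commuting measurements in the spirit of [IKM09]. It does not use the PCP theorem.

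## 2 Preliminaries

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for Schatten norms. The diamond norm is not halved, and logarithms are natural. The relation $\mathcal M\preceq\mathcal N$ means that $\mathcal N-\mathcal M$ is completely positive (CP). A channel given to an algorithm is specified by dense Kraus matrices over $\mathbb Q[i]$.

A tester for $(\mathcal N_0,\varepsilon)$ distinguishes, with error probability at most $1/3$,
$$H_0:\ \mathcal N=\mathcal N_0\qquad\text{vs.}\qquad H_1:\ \|\mathcal N-\mathcal N_0\|_\diamond\ge\varepsilon .$$
The least number of uses depends on the class of strategies, all of which may be randomized.

- $N_{\rm free}(\mathcal N_0,\varepsilon)$: non-adaptive and ancilla-free, with each output measured separately.
- $N_{\rm inc}(\mathcal N_0,\varepsilon)$: adaptive and ancilla-assisted, with only classical memory between uses.
- $N_{\rm coh}(\mathcal N_0,\varepsilon)$: arbitrary quantum operations between uses.

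Thus $N_{\rm free}\ge N_{\rm inc}\ge N_{\rm coh}$.

Let $\mathcal G$ have input dimension $a$, Kraus operators $K_i$ spanning a space $\mathcal K$, and Stinespring isometry $V=\sum_iK_i\otimes|i\rangle:\mathsf A\to\mathsf B\otimes\mathsf E$. Let $\mathsf S=\mathbb C^D$ and $\mathcal G^{(D)}=\mathcal G\otimes\mathrm{Tr}_{\mathsf S}$. For $X$ acting on $\mathsf E\otimes\mathsf S$, and omitting identity factors, put
$$\mathcal G_X(\rho)=\mathrm{Tr}_{\mathsf{ES}}[XV\rho V^\dagger],\qquad\Gamma(X)=V^\dagger XV .$$
Then $\mathcal G_I=\mathcal G^{(D)}$ and $\|\mathcal G_X\|_\diamond\le\|X\|$. The maps $\mathcal G_X$ with $X\ge0$ are exactly the CP maps whose Kraus operators lie in $\mathcal K_D=\mathrm{span}\{K_i\otimes\langle y|\}$. Such a map satisfies $\mathcal G_X\preceq\|X\|\mathcal G^{(D)}$, and it is a channel if and only if $\Gamma(X)=I$.

**Definition 2.1.** The *threshold* of $\mathcal G$ is
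$$\varepsilon_\star(\mathcal G)=\sup\big\{\|\mathcal G_X-\mathcal G^{(D)}\|_\diamond:\ D\ge1,\ X\ge0,\ \Gamma(X)=I\big\}.$$

By Choi's extremality criterion [Cho75], $\varepsilon_\star=0$ exactly when $\mathcal G$ is an extreme channel.

Let $\kappa\ge1$ be such that, for every $D$ and every Hermitian $X$, some Hermitian $X'$ has $\Gamma(X')=\Gamma(X)$ and $\|X'\|\le\kappa\|\Gamma(X)\|$. A finite $\kappa$ exists: take a linear right inverse of $\Gamma$ on its range for $D=1$, and tensor it with the identity. The channel $\mathcal G\otimes\mathrm{id}_a$ has the same $\varepsilon_\star$ and $\kappa$ as $\mathcal G$.

Finally, CP maps with Stinespring operators $V_0$ and $V_0+V_1$ are at diamond distance at most
$$2\|V_0\|\|V_1\|+\|V_1\|^2.\tag{1}$$

## 3 Testing identity next to a discarded system

A channel whose Kraus operators leave $\mathcal K_D$ can produce an outcome that is impossible under $H_0$. This suggests the following test, where $|\Psi\rangle$ is maximally entangled on two copies of $\mathsf A$.

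> **Algorithm 1.** Repeat $N$ times: draw $y\in[D]$ uniformly, send $|y\rangle$ and one half of $|\Psi\rangle$ into the box, and measure whether the result lies in $\{(K\otimes I)|\Psi\rangle:K\in\mathcal K\}$. Accept if it always does.

**Proposition 3.1.** *If $\varepsilon_\star<\varepsilon\le1$, then*
$$N_{\rm inc}(\mathcal G^{(D)},\varepsilon)=O\Big(\frac{a\kappa^2D}{(\varepsilon-\varepsilon_\star)^2}\Big),\qquad N_{\rm free}((\mathcal G\otimes\mathrm{id}_a)^{(D)},\varepsilon)=O\Big(\frac{a^4\kappa^2D}{(\varepsilon-\varepsilon_\star)^2}\Big).$$

*Proof.* Let $L_j$ be Kraus operators of $\mathcal N$, and let $\zeta^2=\sum_j\mathrm{dist}(L_j,\mathcal K_D)^2$ in Hilbert–Schmidt norm. A round of Algorithm 1 rejects with probability $\zeta^2/(aD)$, which is zero under $H_0$. We show that $\zeta\ge(\varepsilon-\varepsilon_\star)/(12\kappa)$ under $H_1$, and we may assume $\zeta\le1$.

Projecting each $L_j$ onto $\mathcal K_D$ changes the Stinespring operator by at most $\zeta$. By (1), this gives $X\ge0$ with $\|\mathcal N-\mathcal G_X\|_\diamond\le3\zeta$ and $\|\Gamma(X)-I\|\le3\zeta$. Choose a Hermitian $Z$ with $\Gamma(Z)=\Gamma(X-I)$ and $\|Z\|\le s:=3\kappa\zeta$. Then $X'=(X-Z+sI)/(1+s)$ satisfies $X'\ge0$ and $\Gamma(X')=I$. Since $\mathcal G_X-\mathcal G_{X'}=s\mathcal G_{X'}+\mathcal G_{Z-sI}$ has diamond norm at most $3s$, we get $\|\mathcal N-\mathcal G^{(D)}\|_\diamond\le\varepsilon_\star+12\kappa\zeta$.

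For the second bound, call the extra factor $\mathsf A'$. In each round, draw $y$ uniformly and run one of two tests at random.

1. Input $I/a\otimes|\phi\rangle\langle\phi|$ on $\mathsf{AA'}$ with $\phi$ Haar random, and check that $\mathsf A'$ is returned in the state $\phi$.
2. Run a round of Algorithm 1, sending the other half of $|\Psi\rangle$ through $\mathsf A'$.

Write $L=L_j(I\otimes|y\rangle)$ as $L'\otimes I+L''$ with $\mathrm{Tr}_{\mathsf A'}L''=0$. Let $p_1,p_2$ be the contributions of $L$ to the two rejection probabilities. The second Haar moment gives $p_1=\|L''\|_2^2/(a(a+1))$. The triangle inequality gives $\mathrm{dist}(L',\mathcal K)/\sqrt a\le\sqrt{p_2}+\|L''\|_2$. Hence
$$\mathrm{dist}(L,\mathcal K\otimes I)^2=a\,\mathrm{dist}(L',\mathcal K)^2+\|L''\|_2^2\le6a^4(p_1+p_2).$$
So a round rejects with probability at least $\zeta^2/(12a^4D)$, and never under $H_0$. The lower bound on $\zeta$ applies to $\mathcal G\otimes\mathrm{id}_a$ as well. ∎

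A perturbation that stays inside the Kraus span is much harder to detect.

**Proposition 3.2.** *Let $\mathcal G,\mathcal G'$ be channels with $\lambda\mathcal G\preceq\mathcal G'\preceq b\,\mathcal G$, where $0<\lambda<1\le b$. For a Haar random unit vector $w\in\mathbb C^D$, with $D\ge3$, let*
$$\mathcal N_w=\mathcal G^{(D)}+(\mathcal G'-\mathcal G)\otimes\langle w|\cdot|w\rangle .$$
*This is a channel at distance $\|\mathcal G'-\mathcal G\|_\diamond$ from $\mathcal G^{(D)}$.*

1. *An incoherent strategy that distinguishes $\mathcal G^{(D)}$ from every $\mathcal N_w$ needs $\Omega(\lambda D^2/b^2)$ uses.*
2. *There is a universal $c_0>0$ such that, for any strategy with at most $c_0\lambda^2D^2/(b^2\log^2D)$ uses, the acceptance probabilities on $\mathcal G^{(D)}$ and on a random $\mathcal N_w$ differ by at most $1/4$.*

**Sketch of the proof.** The first part is a KL computation. For the second, we switch on the perturbation continuously and differentiate. Each step of a recursion for Haar moments gains a factor $1/D$ and perturbs one more of the $N$ uses. The sum over the position of that use costs only about $\sqrt{N\log D}$, by uniform smoothness of Schatten norms. The full proof is in App. A, together with that of the next lemma.

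**Lemma 3.3.** *Let $\mathcal N_0$ have input dimension $d$ and output dimension $m\ge2$, and let $0<\varepsilon\le1$. Then $N_{\rm free}(\mathcal N_0,\varepsilon)=O(m^7d^2/\varepsilon^2)$ and $N_{\rm inc}(\mathcal N_0,1/2)=\Omega(d)$. If $\mathcal N_0=\mathcal G^{(D)}$, then also $N_{\rm coh}(\mathcal N_0,\varepsilon)\ge D/3$.*

**Theorem 3.4.** *Fix $\varepsilon\in(0,1)$ and a channel $\mathcal G$ with output dimension at least 2. As $D\to\infty$, the costs of $(\mathcal G^{(D)},\varepsilon)$ behave as follows, with constants depending on $\mathcal G$ and $\varepsilon$.*

- *If $\varepsilon>\varepsilon_\star(\mathcal G)$, then $N_{\rm inc}$ and $N_{\rm coh}$ are $\Theta(D)$.*
- *If $\varepsilon<\varepsilon_\star(\mathcal G)$, then $N_{\rm free}$ and $N_{\rm inc}$ are $\Theta(D^2)$, and $N_{\rm coh}=\Omega(D^2/\log^2D)$.*

*Proof.* Prop. 3.1 and Lem. 3.3 give everything except the lower bounds in the second case. There, choose $k$ and a channel $\mathcal G_X$ at distance more than $\varepsilon$ from $\mathcal G^{(k)}$. For small $\lambda>0$, the channel $\mathcal G'=\lambda\mathcal G^{(k)}+(1-\lambda)\mathcal G_X$ is still $\varepsilon$-far. Prop. 3.2, applied to $\mathcal G^{(k)}$ and $\mathcal G'$, gives the bounds when $k$ divides $D$.

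The costs are nondecreasing in $D$. Indeed, one can precompose the box with a channel that maps a larger spectator onto a smaller one and is the identity on it. This preserves both hypotheses. ∎

## 4 Hardness of approximating the cost

We now construct channels whose threshold is the value of a hard optimization problem. For $R\ge0$, write $\langle Y,Y'\rangle_R=\mathrm{Tr}[RYRY']$. This form is symmetric, and it is nonnegative on pairs of positive semidefinite matrices.

A *system* is a block-diagonal real symmetric matrix $Y$ of unknowns, subject to rational affine equations, with three properties.

- The equations fix $\mathrm{Tr}\,Y$.
- They are satisfied by a given *centre* $Y^0$, which is a positive rational multiple of the identity on each block.
- Some $1\times1$ blocks form a nonempty list of pairs $1+A_z,\ 1-A_z$. The $A_z$ are called *probes*, and they vanish at $Y^0$.

The *size* of the system is $M=\mathrm{Tr}\,Y^0/\lambda_{\min}(Y^0)$, which is at least the order of $Y$. A *solution of dimension $k$* replaces each unknown by a Hermitian $k\times k$ matrix, so that the equations hold and $Y\ge0$. It is *perfect* if $A_z^2=I$ for all $z$. The *value* is
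$$\mathrm{val}=\sup\ \mathbb E_z\langle A_z,A_z\rangle_R ,$$
where $z$ is uniform and the supremum is over solutions of all dimensions and all $R\ge0$ with $\|R\|_2=1$.

**Lemma 4.1.** *From a system of size $M$ and a rational $\eta\in(0,1/8]$, one can compute in polynomial time a channel $\mathcal G$ with $a=O(M^2)$, $\kappa=O(M^3/\eta)$ and output dimension at least 2, such that:*

1. *$\varepsilon_\star(\mathcal G)\le\sqrt{\mathrm{val}}+16\sqrt\eta$;*
2. *a perfect solution of dimension $k$ gives a channel $\mathcal G_X\preceq M^2\mathcal G^{(k)}$ at distance at least 1 from $\mathcal G^{(k)}$.*

**Lemma 4.2.** *From a 3-uniform hypergraph on $n$ vertices, with $n$ large enough, one can compute in polynomial time a system of size $n^{O(1)}$ with the following properties. If the hypergraph is 2-colourable, there is a perfect solution of dimension 1. Otherwise $\mathrm{val}\le n^{-2}$.*

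**Sketch of the proofs.** For Lem. 4.1, each basis input of $\mathcal G$ prepares a chosen state of the environment, so trace preservation imposes one equation on $X$. These inputs contribute little to the distance, except for one that reads the probes.

For Lem. 4.2, local consistency constraints alone give a gap of only $1/\mathrm{poly}(n)$. We amplify it by taking as probes a small-bias family of parities of the colouring. Its small bias has a sum-of-squares proof of polynomial size, which therefore also applies to matrix solutions. The full proofs are in Apps. B and C.

**Theorem 4.3.** *For every $\gamma\in(0,1/3)$ there is $c>0$ such that the following problem is NP-hard. Given a channel $\mathcal N_0$ with input dimension $d\ge2^{1/c}$ and output dimension at most $d^\gamma$, distinguish*
$$N_{\rm free}(\mathcal N_0,d^{-c})\le d^{1+\gamma}\qquad\text{from}\qquad N_{\rm coh}(\mathcal N_0,1/2)\ge d^{2-\gamma}.$$

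*Proof.* We reduce from 2-colourability of 3-uniform hypergraphs, which is NP-complete [Lov73]. Add isolated vertices to make $n$ large. Apply Lem. 4.2, and then Lem. 4.1 with $\eta=n^{-2}$. The dimensions of $\mathcal G$ and the numbers $M,\kappa$ are at most $n^C$ for a universal $C$. Output
$$\mathcal N_0=(\mathcal G\otimes\mathrm{id}_a)^{(D)},\qquad D=n^K,$$
where the integer $K$ is large in terms of $C$ and $\gamma$. Then $n^K\le d\le n^{K+2C}$, and the output dimension is at most $n^{2C}\le d^\gamma$. Put $c=1/(2K+4C)$.

If the hypergraph is not 2-colourable, then $\varepsilon_\star\le17/n$. Prop. 3.1 gives $N_{\rm free}(\mathcal N_0,18/n)\le n^{O(C)}D\le d^{1+\gamma}$. Moreover $18/n\le n^{-1/2}\le d^{-c}$.

If it is 2-colourable, take $\mathcal G_X$ from Lem. 4.1 with $k=1$. Apply Prop. 3.2 to $\mathcal G\otimes\mathrm{id}_a$ and $\frac12(\mathcal G+\mathcal G_X)\otimes\mathrm{id}_a$, with $\lambda=1/2$ and $b=M^2$. The channels $\mathcal N_w$ are $1/2$-far from $\mathcal N_0$. Any strategy with at most $d^{2-\gamma}\le c_0D^2/(4M^4\log^2D)$ uses has advantage at most $1/4$, so it is not a correct tester. ∎

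The channels $\mathcal N_w$ in this proof are $1/2$-far on an input with no ancilla. So the theorem also holds for the trace distance between channels used in [FFGO23].

**Corollary 4.4.** *Fix $\delta\in(0,1)$, and let $N$ be any one of the three costs at precision $1/2$.*

1. *Unless P = NP, no polynomial-time algorithm computes, for every $\mathcal N_0$, a number between $N$ and $d^{1-\delta}N$.*
2. *Unless NP ⊆ BQP, no polynomial-time quantum algorithm tests identity to every given $\mathcal N_0$ at precision $1/2$ with at most $d^{1-\delta}N$ uses.*

*Proof.* Take $\gamma=\delta/3$. The first part is immediate. For the second, run the algorithm on a simulated box equal to $\mathcal N_0$, and reject if it asks for more than $d^{2-2\gamma}$ uses. On an easy instance, this accepts with probability at least $2/3$. On a hard instance, the truncated algorithm accepts each $\mathcal N_w$ with probability at most $1/3$. It therefore accepts $\mathcal N_0$ with probability at most $1/3+1/4<2/3$. Repetition separates the two cases. ∎

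## 5 Undecidability of the growth rate

The threshold is a supremum over spectators of all dimensions. This lets it encode the entangled value of a game.

**Theorem 5.1.** *For every rational $\varepsilon\in(0,1)$ there is a computable map from Turing machines $T$ to channels $\mathcal G_T$ with the following property. As $D\to\infty$, each of the three costs of $(\mathcal G_T\otimes\mathrm{Tr}_D,\varepsilon)$ is $\tilde\Theta(D^2)$ if $T$ halts, and $\Theta(D)$ if it does not.*

*Proof.* Take the game of Fact D.3, with question set $\mathcal Q$. By duplicating answers, assume that the answer set is $\Lambda=\mathbb F_2^s$ with $s\ge2$. Introduce the following groups of unknowns:

- a single unknown $Y_\emptyset$;
- a group $(Y^x_o)_{o\in\Lambda}$ for each question $x$;
- a group $(Y^\tau_1,Y^\tau_2,Y^\tau_3)$ for each losing tuple $\tau=(x,y,o,o')$ whose question pair can be asked.

Impose $Y_1^\tau=Y^x_o$ and $Y_2^\tau=Y^y_{o'}$, and require every group to sum to $Y_\emptyset$. Let $\mathcal L$ be the resulting vector space. It contains the positive vector $\mu$ with $\mu_\emptyset=1$ and $\mu^x_o=1/|\Lambda|$.

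Our system consists of the arrays in $\mathcal L^{\otimes k}$ with $Y_{\emptyset\cdots\emptyset}=1$. Each entry is a $1\times1$ block, and the centre is $\mu^{\otimes k}$. We add the probes
$$A_{\mathbf x,v}=\sum_{\mathbf o\in\Lambda^k}(-1)^{v\cdot\mathbf o}\,Y^{\mathbf x}_{\mathbf o},\qquad\mathbf x\in\mathcal Q^k,\quad v\in\Lambda^k\setminus\{0\}.$$
The trace is constant because each group sums to $Y_\emptyset$. If $T$ halts, the $k$-th tensor power of the projective strategy in Fact D.3 is a perfect solution.

Suppose that $T$ does not halt, and let $\delta=1/(2|\mathcal Q||\Lambda|)$. We claim that positive semidefinite matrices satisfying the equations of $\mathcal L$ obey, for every $R\ge0$,
$$\mathbb E_x\sum_o\langle Y^x_o,Y^x_o\rangle_R\le(1-\delta)\langle Y_\emptyset,Y_\emptyset\rangle_R .\tag{2}$$
Restrict to the support of $Y_\emptyset$. Conjugating each $Y$ by $Y_\emptyset^{-1/2}$ and $R$ by $Y_\emptyset^{1/2}$ preserves all the forms. We may thus assume $Y_\emptyset=I$ and $\|R\|_2=1$.

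Players who share $\mathrm{vec}(R)$ and measure $Y^x$ and $(Y^y)^{\mathsf T}$ answer $(o,o')$ with probability $\langle Y^x_o,Y^y_{o'}\rangle_R$. For a losing tuple, this is at most $\langle Y^x_o,I-Y^x_o\rangle_R$. Put $e_x=\sum_o\langle Y^x_o,I-Y^x_o\rangle_R$. The players lose with probability at most $|\Lambda|\max_xe_x\le|\Lambda||\mathcal Q|\,\mathbb E_xe_x$. They also lose with probability at least $1/2$, which proves (2).

Fixing all coordinates but one in a solution of the system gives matrices to which (2) applies. Doing this one coordinate at a time yields
$$\mathbb E_{\mathbf x}\sum_{\mathbf o}\langle Y^{\mathbf x}_{\mathbf o},Y^{\mathbf x}_{\mathbf o}\rangle_R\le(1-\delta)^k .$$
The average of $(-1)^{v\cdot(\mathbf o+\mathbf o')}$ over $v\ne0$ is negative when $\mathbf o\ne\mathbf o'$. Hence $\mathrm{val}\le(1-\delta)^k$.

Choose $k$ and $\eta$ with $(1-\delta)^{k/2}+16\sqrt\eta<\varepsilon$. Let $\mathcal G$ be given by Lem. 4.1, and put $\mathcal G_T=\mathcal G\otimes\mathrm{id}_a$. Its threshold is at least 1 if $T$ halts, and less than $\varepsilon$ otherwise. Thm. 3.4 and the ancilla-free bound of Prop. 3.1 complete the proof. ∎

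## 6 Conclusion and open problems

Under standard complexity assumptions, the instance-optimal theory of distributions and states has no efficient extension to all channels. This holds whether or not the tester has ancillas, adaptivity or quantum memory.

Our instances are engineered, and the results leave room for formulas on structured families. Pauli channels and locally noisy gates are natural candidates. Three further questions remain. Does Thm. 4.3 hold with constant output dimension? Which growth rates occur at $\varepsilon=\varepsilon_\star$? Is instance-optimal certification tractable for the average-case distance of [RAS+24], where a small spectator subspace carries little weight?

## A Deferred proofs for testing next to a discarded system

### A.1 Proof of Prop. 3.2

Write $\Delta=\mathcal G'-\mathcal G$, $\Delta_T=\Delta\otimes\mathrm{Tr}[T\,\cdot]$ and $W=|w\rangle\langle w|$. For $u\in[0,1]$, let
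$$\mathcal N_{u,w}=\mathcal G^{(D)}+u\Delta_W=\mathcal G\otimes\mathrm{Tr}[(I-uW)\,\cdot]+\mathcal G'\otimes\mathrm{Tr}[uW\,\cdot].$$
This is a channel, and $\mathcal N_{u,w}\succeq\lambda\mathcal G^{(D)}$. The maps $\mathcal H_\pm=\mathcal G\pm\Delta/b$ are also channels.

**Incoherent strategies.** Fix an input and a measurement, with outcome laws $p$ and $p_w$ under the two hypotheses. Under the map $\mathcal G\otimes\mathrm{Tr}[T\,\cdot]$, outcome $o$ has weight $\mathrm{Tr}[\tau_oT]$ for some $\tau_o\ge0$ of trace $p(o)$. Since $-b\mathcal G\preceq\Delta\preceq b\mathcal G$, we have $|p_w(o)-p(o)|\le b\langle w|\tau_o|w\rangle$. Also $p_w\ge\lambda p$ and $\mathbb E\langle w|\tau_o|w\rangle^2\le2p(o)^2/D^2$. Therefore
$$\mathbb E_w\mathrm{KL}(p\|p_w)\le\mathbb E_w\sum_o\frac{(p(o)-p_w(o))^2}{p_w(o)}\le\frac{2b^2}{\lambda D^2}.$$
In the chain rule for KL, the history is drawn under $H_0$ and is independent of $w$. So the total divergence is at most $2Nb^2/(\lambda D^2)$ on average. A correct tester needs it to be at least $\frac13\log2$.

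**Arbitrary strategies.** Fix a strategy with $N$ uses. Its acceptance probability is multilinear in the maps placed in its $N$ slots. Given distinct slots $t_1,\dots,t_j$, place $\Delta_{T_h}$ in slot $t_h$ and $\mathcal N_{u,w}$ in all other slots. Sum the result over all ordered $j$-tuples of distinct slots, and call the sum $Q_j^{u,w}(T_1\otimes\dots\otimes T_j)$. Extend $Q_j^{u,w}$ linearly to all operators on $(\mathbb C^D)^{\otimes j}$.

**Lemma A.1.** *With $\theta^2=4eNb^2\log D/\lambda^2$, we have $|Q_j^{u,w}(C)|\le\sqrt{j!}\,\theta^j\|C\|$.*

*Proof.* It suffices to bound the sum over $t_1<\dots<t_j$ by $\theta^j\|C\|/\sqrt{j!}$, since each of the $j!$ orderings only permutes the factors of $C$.

Let $\sigma_t$ be the tester's state after $t$ uses of $\mathcal N_{u,w}$ and the subsequent processing. Adjoin registers $\mathsf F_1,\dots,\mathsf F_j$ of dimension $D$, holding the operator $C^{\mathsf T}$. Define the CP map $\mathcal C_h(Z)=\langle\Omega|Z|\Omega\rangle$ on $\mathsf{SF}_h$, where $|\Omega\rangle=\sum_y|yy\rangle$. It satisfies $\mathcal C_h(\rho\otimes T^{\mathsf T})=\mathrm{Tr}[\rho T]$.

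Starting from $\sigma_0\otimes C^{\mathsf T}$, run $t$ steps, applying $\Delta\otimes\mathcal C_h$ in slot $t_h$ for $h\le i$ and $\mathcal N_{u,w}$ elsewhere. Let $Z_t^i$ be the sum of the results over $t_1<\dots<t_i\le t$. The quantity we want is at most $\|Z_N^j\|_1$.

Take $p=4\log D$. In the weighted norm of Fact D.1, let $z_{t,i}=\|Z_t^i\|_{p,\sigma_t\otimes I}^2$. Then $z_{0,i}=0$ for $i\ge1$, and $z_{t,0}\le z_{0,0}\le D^{2j/p}\|C\|^2$.

Write $\mathcal N_{u,w}=(1-\lambda)\mathcal N'+\lambda\mathcal G^{(D)}$ with $\mathcal N'$ a channel. Put $U=\mathrm{Tr}_{\mathsf S}Z_{t-1}^i$ and $U'=\frac b\lambda\mathcal C_i(Z_{t-1}^{i-1})$. Before the tester's next operation, $Z_t^i$ equals
$$(1-\lambda)\mathcal N'(Z_{t-1}^i)+\tfrac\lambda2\mathcal H_+(U+U')+\tfrac\lambda2\mathcal H_-(U-U').$$
Thus $Z_t^i$ is the image under a single channel of $(1-\lambda)Z_{t-1}^i\oplus\frac\lambda2(U+U')\oplus\frac\lambda2(U-U')$. With $\omega=\sigma_{t-1}\otimes I$ and $\omega'=\mathrm{Tr}_{\mathsf S}\omega$, the same channel sends $(1-\lambda)\omega\oplus\frac\lambda2\omega'\oplus\frac\lambda2\omega'$ to $\sigma_t\otimes I$. By Fact D.1,
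$$z_{t,i}^{p/2}\le(1-\lambda)z_{t-1,i}^{p/2}+\tfrac\lambda2\sum_\pm\|U\pm U'\|_{p,\omega'}^p .$$

We have $\mathcal C_i(\omega\otimes I_{\mathsf F_i})=\omega'$ and $\|\mathcal C_i^*(I)\|=D$. So Fact D.1 also gives $\|U\|_{p,\omega'}^2\le z_{t-1,i}$ and $\|U'\|_{p,\omega'}^2\le(b/\lambda)^2D^{2/p}z_{t-1,i-1}$. Fact D.2 now yields
$$z_{t,i}\le z_{t-1,i}+p\,(b/\lambda)^2D^{2/p}z_{t-1,i-1}.$$
Since $D^{4/p}=e$, we obtain $z_{N,j}\le\binom Nj(ep\,b^2/\lambda^2)^j\|C\|^2\le\theta^{2j}\|C\|^2/j!$. Finally, $\|Z_N^j\|_1^2\le z_{N,j}$ by Hölder's inequality. ∎

Let $W_s$ denote $W$ on factor $s$, and define
$$m_j=\sup\big\{|\mathbb E_wQ_j^{u,w}(CW_1)|:\ u\in[0,1],\ \|C\|\le1\big\},$$
where $C$ does not depend on $w$. The average acceptance probability on $\mathcal N_{u,w}$ has derivative $\mathbb E_wQ_1^{u,w}(W)$ in $u$. So the advantage is at most $m_1$.

The moment $\mathbb E\,W^{\otimes n}$ is the sum of all permutation operators, divided by $D(D+1)\cdots(D+n-1)$. Let $\mathbb F_{1s}$ swap factors $1$ and $s$, and let $W_I=\prod_{s\in I}W_s$ for a set $I\not\ni1$. Splitting the permutations into cosets and using $W_s\mathbb F_{1s}=\mathbb F_{1s}W_1$ gives
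$$\mathbb E[W_1W_I]=\frac1{D+|I|}\,\mathbb E\Big[W_I+\sum_{s\in I}\mathbb F_{1s}W_1W_{I\setminus s}\Big].$$

In $Q_j^{u,w}(CW_1)$, expand each remaining slot as $\mathcal G^{(D)}+u\Delta_W$, and let $I$ be the set of slots taking the second term. Apply the identity above, write $u^{|I|}/(D+|I|)=\int_0^1v^{D-1}(uv)^{|I|}dv$, and resum. This gives
$$\mathbb E_wQ_j^{u,w}(CW_1)=\int_0^1v^{D-1}\,\mathbb E_w\Big[Q_j^{uv,w}(C)+uv\,Q_{j+1}^{uv,w}\big((C\otimes I)\mathbb F_{1,j+1}W_1\big)\Big]dv .$$
By Lem. A.1, $m_j\le(\sqrt{j!}\,\theta^j+m_{j+1})/D$, and also $m_j\le\sqrt{j!}\,\theta^j$.

Let $J=\lceil\log D\rceil+1$. For $c_0$ small enough, $\sqrt J\,\theta\le D/10$. Iterating up to $j=J$ gives
$$m_1\le\sum_{j=1}^{J-1}10^{-j}+D\cdot10^{-J}\le\tfrac19+\tfrac1{10}<\tfrac14 .\qquad∎$$

### A.2 Proof of Lem. 3.3

**Upper bound.** Let $(O_j)$ be the standard Hermitian basis, consisting of $E_{kk}$, $E_{kl}+E_{lk}$ and $i(E_{kl}-E_{lk})$. Expanding the output of $\Delta=\mathcal N-\mathcal N_0$ in it gives $\|\Delta\|_\diamond\le\sum_j\|\Delta^*(O_j)\|$. So under $H_1$, some $T=\Delta^*(O_j)$ has $\|T\|\ge\varepsilon/m^2$.

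For Haar random $\phi$, let $g=\langle\phi|T|\phi\rangle$ and $t=(\mathrm{Tr}\,T)^2+\mathrm{Tr}\,T^2$. Then $\mathbb Eg^2=t/(d(d+1))$. Since $|\mathrm{Tr}\,T^k|\le t^{k/2}$, the moment formula gives $\mathbb Eg^4\le24(\mathbb Eg^2)^2$. By the Paley–Zygmund inequality, $|g|\ge\varepsilon/(2m^2d)$ with probability at least $1/96$. It thus suffices to estimate all $m^2$ observables, on $O(1)$ random inputs, to accuracy $\varepsilon/(5m^2d)$. This takes $O(m^7d^2/\varepsilon^2)$ uses.

**Incoherent lower bound.** For $j\in[d]$, let $P_j=I-|j\rangle\langle j|$. Since $m\ge2$, there is a state $\theta_j$ at trace-norm distance at least 1 from $\mathcal N_0(|j\rangle\langle j|)$. Put $\mathcal N_j'(\rho)=\mathcal N_0(P_j\rho P_j)+\rho_{jj}\theta_j$. The channel $\frac12(\mathcal N_0+\mathcal N'_j)$ is $1/2$-far from $\mathcal N_0$.

For a purified input with marginal $\rho$, let $p,q$ be the outcome laws under $\mathcal N_0,\mathcal N_j'$. Cauchy–Schwarz gives $\sum\sqrt{pq}\ge1-\rho_{jj}$. Hence
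$$\mathrm{KL}\big(p\,\big\|\,\tfrac{p+q}2\big)\le\sum\frac{(p-q)^2}{2(p+q)}\le\sum(\sqrt p-\sqrt q)^2\le2\rho_{jj}.$$
The chain rule and an average over $j$ give $2N/d\ge\frac13\log2$.

**Lower bound for $\mathcal G^{(D)}$.** Consider the box that measures $\mathsf S$ in the standard basis. On outcome $j$ it applies a constant channel at distance at least 1 from $\mathcal G$, and otherwise it applies $\mathcal G$. The null channel can be realized with the same measurement. The two experiments coincide until outcome $j$ first occurs. For uniform $j$, this has probability at most $N/D$ under $H_0$. ∎

## B From systems to channels: proof of Lem. 4.1

**Construction.** Let $Y$ have order $r\le M$. Divide each block by its value at the centre. The equations then define an affine space $I+L$. The state $\mu=Y^0/\mathrm{Tr}\,Y^0$ satisfies $\mu\ge I/M$ and is orthogonal to $L$.

Let $\mathsf E=\mathbb C|0\rangle\oplus\mathbb C^r$, and extend the matrices in $L$ by zero. Let $\Pi$ be the orthogonal projection of the Hermitian matrices on $\mathsf E$ onto $L^\perp$. With $(O_x)_{x=1}^{(r+1)^2}$ the standard Hermitian basis, define states
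$$\sigma_0=(1-\eta)|0\rangle\langle0|+\eta\mu,\qquad\sigma_x\propto\sigma_0+\frac\eta{2M}\Pi(O_x).$$
These are positive, since $\sigma_0\ge\eta I/M$ and $\|\Pi(O_x)\|_2\le\sqrt2$. Since $\|\Pi(O_x)\|_1\le2M$, the normalizing constants lie in $[1-\eta,1+\eta]$, and $\langle0|\sigma_x|0\rangle\ge1-4\eta$. Let $\sigma_*$ be the maximally mixed state on the coordinates of the blocks $1\pm A_z$. All these states lie in $L^\perp$, and together they span it.

The input space has one basis vector for each of these states. Put $V|x\rangle=|x\rangle|\psi_x\rangle$, where $\psi_x$ purifies $\sigma_x$, and output everything except $\mathsf E$. The purifications can be computed over $\mathbb Q[i]$ in polynomial time. To do so, take an $LDL^\dagger$ factorization and write each pivot $p/q=pq/q^2$ as a sum of rational squares, using the binary expansion of $pq$.

We have
$$\Gamma(X)=\sum_x|x\rangle\langle x|\otimes\mathrm{Tr}_{\mathsf E}[\sigma_xX].$$
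Hence $X\ge0$ and $\Gamma(X)=I$ hold exactly when $X$ is the direct sum of $I$ on the coordinate $|0\rangle$ and a rescaled solution of the system.

**The constant $\kappa$.** For Hermitian $X$, take $X'=(\Pi\otimes\mathrm{id})(X)$, so that $\Gamma(X')=\Gamma(X)$. Its coefficients in the basis $(O_x)$ are bounded by
$$\|\mathrm{Tr}_{\mathsf E}[\Pi(O_x)X]\|\le(6M/\eta)\|\Gamma(X)\|.$$
Thus $\kappa=O(M^3/\eta)$.

**The threshold.** Let $X$ come from a solution. The part of $\mathcal G_X$ in which $\mathsf E$ is in the state $|0\rangle$ does not depend on $X$. Write the Stinespring operator of the remainder as $V_0+V_1$, where $V_0$ is its restriction to the input $|*\rangle$. Then $\|V_0\|=1$, and trace preservation gives
$$\|V_1\|^2=\max_{x\ne*}\big(1-\langle0|\sigma_x|0\rangle\big)\le4\eta .$$
By (1), dropping $V_1$ changes the map by at most $8\sqrt\eta$. The same holds for $X=I$.

On the input $|*\rangle$, the channel measures $\mathsf S$ with effects proportional to $I\pm A_z$. It outputs orthonormal states labelled by $(z,\pm)$. Its diamond distance from the case $A_z=0$ is $\max_R\mathbb E_z\|RA_zR\|_1$, over $R\ge0$ with $\|R\|_2=1$. By Hölder's inequality,
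$$\|RA_zR\|_1\le\|R^{1/2}A_zR^{1/2}\|_2=\langle A_z,A_z\rangle_R^{1/2}.$$
This proves the first claim.

For a perfect solution, $R=I/\sqrt k$ gives distance 1. Finally, $\mathrm{Tr}_{\mathsf E}[\mu X]=I$ bounds each diagonal entry of $X$ by $M$, so $\|X\|\le M^2$. ∎

## C From hypergraphs to systems: proof of Lem. 4.2

### C.1 An inverse polynomial gap

A *context* $c$ is a vertex, a pair of vertices, or an edge. Its *outcomes* are the patterns $o\in\{\pm1\}^c$, where constant patterns are excluded for edges. Matrices $Y^c_o\ge0$ are *consistent with total $T$* if
$$\sum_{o:\,o_i=\pm1}Y^c_o=Y^i_\pm\quad\text{for all }i\in c,\qquad Y^i_++Y^i_-=T\quad\text{for all }i .$$

**Lemma C.1.** *If the hypergraph is not 2-colourable, then every consistent family and every $R\ge0$ satisfy*
$$\langle T,T\rangle_R\le O(n^7)\max_i\langle Y^i_+,Y^i_-\rangle_R .$$

*Proof.* As in the proof of (2), assume $T=I$ and $\|R\|_2=1$. Call the maximum $\delta^2$, and let $A_i=Y^i_+-Y^i_-$. Then
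$$2\,\mathrm{Tr}[R^2(I-A_i^2)]+\|A_iR-RA_i\|_2^2=2-2\langle A_i,A_i\rangle_R\le8\delta^2 .$$
Write $\approx$ for Hilbert–Schmidt distance $O(\delta)$. The involution $B_i=\mathrm{sgn}(A_i)$, with $\mathrm{sgn}(0)=1$, has $(B_i-A_i)^2\le I-A_i^2$. Hence $B_iR\approx A_iR\approx RA_i\approx RB_i$.

For $i,j\in c$, let $A^c_{ij}=\sum_oo_io_jY^c_o$. Take a Naimark dilation of $Y^c$, with isometry $U$ and commuting involutions $\hat A_i$. Then $A^c_{ij}-A_iA_j=U^\dagger\hat A_i(I-UU^\dagger)\hat A_jU$, so
$$\|(A^c_{ij}-A_iA_j)R\|_2^2\le\mathrm{Tr}[R^2(I-A_j^2)].$$
It follows that $B_iB_jR\approx B_iRA_j\approx A_iRA_j\approx A_iA_jR\approx A_{ij}^cR$. The pair contexts and the edge contexts $\{i,j,k\}$ therefore give
$$B_iB_jR\approx B_jB_iR,\qquad(I+B_iB_j+B_jB_k+B_iB_k)R\approx0 .$$

For $x\in\mathbb F_2^n$, define the unit vector $u(x)=B_1^{x_1}\cdots B_n^{x_n}R$. Swapping two adjacent letters in a word of length at most $n+2$, applied to $R$, costs $O(n\delta)$. Indeed, move the letters on their right across $R$, swap, and move them back. Multiplying the edge relation on the left by $B_1^{x_1}\cdots B_n^{x_n}$ and sorting each word gives
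$$\|u(x)+u(x+e_i+e_j)+u(x+e_j+e_k)+u(x+e_i+e_k)\|_2=O(n^2\delta).$$
On the Fourier side, this combination multiplies $\hat u(s)$ by 4 if the colouring $s$ makes the edge monochromatic, and by 0 otherwise. By Parseval's identity, such colourings have total weight $O(n^4\delta^2)$. Every colouring is of this kind for one of at most $n^3$ edges, and the total weight is 1. Hence $1=O(n^7\delta^2)$. ∎

### C.2 Small bias with a short proof

A *character* of $\{\pm1\}^n$ is a product of some of the coordinates $y_i$. Given a set $\mathcal B$ of characters, a linear functional $\varphi$ on real functions is *$\mathcal B$-positive* if $\varphi(f^2)\ge0$ for all $f\in\mathrm{span}\,\mathcal B$.

**Lemma C.2.** *In time $\mathrm{poly}(n/\xi)$, one can compute a list of characters with average $\beta$, and a set $\mathcal B$ containing $1$ and all $y_i$, such that every $\mathcal B$-positive $\varphi$ with $\varphi(1)=1$ satisfies*
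$$\varphi\big(\beta^2(1-y_i)^2\big)\le\xi^2\qquad\text{for all }i .$$

*Proof.* Given $\varphi$ and $i$, write $|f|^2=\varphi(f^2(1-y_i)^2)$. This is a Hilbertian seminorm on the functions $f$ with $f(1-y_i)\in\mathrm{span}\,\mathcal B$. Multiplication by a character preserves it. Say that $(\beta,\mathcal B)$ has *gap* $\delta$ if $|\beta|^2\le(1-\delta)|1|^2$ for every $i$ and every $\mathcal B$-positive $\varphi$.

**Initial gap.** We may assume $n\ge4$. Let $h=\lceil\log_2n\rceil$, and let $t$ be least with $h^t\ge n$. Take a field $\mathbb F$ of characteristic 2 and order $q\in(h^2,2h^2]$, and a subset $H$ of size $h$. Identify $[n]$ with a subset of $H^t$.

Let $P_j$ be the Lagrange polynomial on $H^t$ of the point $j$. Its total degree is at most $t(h-1)<q-1$. Fix an $\mathbb F_2$-linear map $\tau:\mathbb F\to\mathbb F_2$ with $\tau(1)=1$, and put
$$\chi_x=\prod_jy_j^{\tau(P_j(x))},\qquad x\in\mathbb F^t .$$
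There are $q^t=n^{O(1)}$ such characters. A univariate polynomial of degree less than $q-1$ sums to zero over $\mathbb F$. Hence, for every $v\in\mathbb F^t$,
$$y_i=\prod_{s\ne0}\chi_{i+sv}.$$

Let $\mathcal B$ contain $1$, all $\chi_x$, all partial products of these expressions, and their multiples by each coordinate. Telescoping gives $2|1|=|1-y_i|\le\sum_{s\ne0}|1-\chi_{i+sv}|$. Squaring and averaging over $v$, we get $4|1|^2\le q^2\,\mathbb E_x|1-\chi_x|^2$. So $\beta=\mathbb E_x(1+\chi_x)/2$ satisfies
$$|\beta|^2\le\mathbb E_x\big|\tfrac{1+\chi_x}2\big|^2=|1|^2-\mathbb E_x\big|\tfrac{1-\chi_x}2\big|^2\le(1-q^{-2})|1|^2 .$$
The initial gap is thus $\Omega(\log^{-4}n)$.

**Amplification.** Suppose that the list $(\chi_z)_{z\le\ell}$, with the set $\mathcal B$, has gap $\delta$. By repeating entries, assume that $\ell$ is a square. Let $G$ be the transition matrix of a constant-degree expander on $[\ell]$ whose nontrivial eigenvalues are at most $1/2$ in absolute value. A fixed power of the graph of [GG81] is suitable. Then $G=(J+C)/2$, where $J$ is the averaging matrix and $\|C\|\le1$.

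Let $\mathsf D=\mathrm{diag}(\chi_z)$ act on $\ell$-tuples of functions. Define $\beta'$ as the mean entry of $(G\mathsf DG)^k\mathbf 1$. It is the average of a list of $\ell\,2^{O(k)}$ characters, one for each walk.

Let $\mathcal P$ be the set of characters given by the walks in $(G\mathsf DG)^j\mathbf 1$ for $0\le j\le k$. Put $\mathcal B'=\mathcal B\cdot\mathcal P\cdot\{1,\chi_1,\dots,\chi_\ell\}$, and let $\varphi$ be $\mathcal B'$-positive.

Let $f$ be a tuple with entries in $\mathrm{span}\,\mathcal P$ and mean entry $\bar f$, and write $|f|^2=\mathbb E_z|f_z|^2$. The functional $\varphi(\bar f^2\,\cdot)$ is $\mathcal B$-positive. Therefore
$$|J\mathsf DJf|=|\beta\bar f|\le(1-\delta/2)|f| .$$
The other three terms of $4\,G\mathsf DG=(J+C)\mathsf D(J+C)$ do not increase the seminorm. Hence $|G\mathsf DGf|\le(1-\delta/8)|f|$. Iterating gives $|\beta'|\le(1-\delta/8)^k|1|$. So $(\beta',\mathcal B')$ has gap at least
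$$1-e^{-k\delta/4}\ge\min(1/2,\,k\delta/8).$$

Take $k$ to be a large constant times $\log(n/\xi)$. A constant number of rounds raises the gap to $1/2$, and one more raises it to $1-\xi^2/4$. Each round increases all sizes polynomially. Finally, $|1|^2\le4$ when $\varphi(1)=1$. ∎

### C.3 The system

Apply Lem. C.2 on $2n$ variables with $\xi=n^{-7}$. Write $\beta=\sum_{\chi\in\mathcal Z}\pi_\chi\chi$ with distinct characters and positive weights.

For each vertex $i$, choose a character $s_i\notin\mathcal Z\cdot\mathcal Z$ that equals $y_i$ times a character in $y_{n+1},\dots,y_{2n}$. For large $n$, trying $|\mathcal Z|^2+1$ candidates finds one. Enlarge $\mathcal B$ to contain $\mathcal Z\cdot\{1,y_1,\dots,y_{2n}\}$ multiplied by every partial product of every $s_i$, including the empty one. Telescoping shows that each $\mathcal B$-positive $\varphi$ with $\varphi(1)=1$ satisfies
$$\varphi\big(\beta^2(1-s_i)^2\big)\le(2n\xi)^2 .\tag{3}$$

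The system has an unknown $Y_\psi$ for each $\psi\in\mathcal B\cdot\mathcal B$, with $Y_1=1$. Its blocks are:

- the moment matrix $H=(Y_{\chi\chi'})_{\chi,\chi'\in\mathcal B}$;
- a $\mathcal Z\times\mathcal Z$ block $Y^c_o$ for each context and outcome, subject to the consistency equations and to $(Y^i_\pm)_{\chi\chi'}=\frac12(Y_{\chi\chi'}\pm Y_{s_i\chi\chi'})$;
- the blocks $1\pm A_z$, where $A_z=Y_{\chi_z}$ for each entry $\chi_z\ne1$ of the list.

There is at least one probe, since $\beta=1$ would contradict Lem. C.2. The trace is constant.

At the centre, $Y_\psi=0$ for $\psi\ne1$, and $Y_o^c$ is the identity divided by the number of outcomes of $c$. This satisfies the equations because $s_i\chi\chi'\ne1$ for $\chi,\chi'\in\mathcal Z$. The size is polynomial in $n$.

**Completeness.** Extend a proper colouring $y$ by ones to $2n$ variables, and let $u=(\chi(y))_{\chi\in\mathcal Z}$. Then $Y_\psi=\psi(y)$ and $Y^c_o=\mathbf 1\{y|_c=o\}\,uu^{\mathsf T}$ give a perfect solution of dimension 1.

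**Soundness.** Take a solution of any dimension, and $R\ge0$ with $\|R\|_2=1$. Define $\varphi(\psi)=\langle Y_\psi,Y_\psi\rangle_R$ and extend it linearly. Then $\varphi(1)=1$. For $f=\sum_{\chi\in\mathcal B}f_\chi\chi$ and $F=\mathrm{diag}(f_\chi)\otimes R$,
$$\varphi(f^2)=\mathrm{Tr}[FHF\cdot H]\ge0 .$$
So $\varphi$ is $\mathcal B$-positive.

The blocks $Y^c_o$ are consistent with total $T=(Y_{\chi\chi'})_{\chi,\chi'\in\mathcal Z}$. With $\tilde R=\mathrm{diag}(\pi)\otimes R$, direct expansion gives
$$\langle T,T\rangle_{\tilde R}=\varphi(\beta^2),\qquad\langle Y^i_+,Y^i_-\rangle_{\tilde R}=\tfrac18\varphi\big(\beta^2(1-s_i)^2\big).$$
If the hypergraph is not 2-colourable, Lem. C.1 and (3) give $\varphi(\beta^2)=O(n^9\xi^2)=O(n^{-5})$.

Since $\varphi(\chi)\le1=\varphi(1)$ for $\chi\in\mathcal Z$, removing the trivial entries of the list cannot raise the average of $\varphi$. Thus, for large $n$,
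$$\mathbb E_z\langle A_z,A_z\rangle_R\le\varphi(\beta)\le\varphi(\beta^2)^{1/2}\le n^{-2}.\qquad∎$$

## D Technical facts

For $\omega\ge0$ and $Z$ supported on the support of $\omega$, define $\|Z\|_{p,\omega}=\|\omega^{-1/2q}Z\omega^{-1/2q}\|_p$, where $1/p+1/q=1$.

**Fact D.1** ([Bei13]). *If $\mathcal T$ is CP and $1\le p\le\infty$, then*
$$\|\mathcal T(Z)\|_{p,\mathcal T(\omega)}\le\|\mathcal T^*(I)\|^{1/p}\,\|Z\|_{p,\omega}.$$

This is Beigi's Riesz–Thorin theorem for weighted norms, applied between the endpoints $p=1$ and $p=\infty$. At $p=1$, the norm of $\mathcal T$ is $\|\mathcal T^*(I)\|$. At $p=\infty$, the map $Y\mapsto\mathcal T(\omega)^{-1/2}\mathcal T(\omega^{1/2}Y\omega^{1/2})\mathcal T(\omega)^{-1/2}$ is unital and CP, hence a contraction.

**Fact D.2** ([BCL94]). *For $p\ge2$ and all matrices $U,U'$,*
$$\Big(\tfrac12\|U+U'\|_p^p+\tfrac12\|U-U'\|_p^p\Big)^{2/p}\le\|U\|_p^2+(p-1)\|U'\|_p^2 .$$

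**Fact D.3** ([JNVWY20], synchronous form). *There is a computable map from Turing machines $T$ to two-player games, with finite question and answer sets common to both players, such that the following hold.*

- *If $T$ halts, there are finite-dimensional projective measurements $(P^x_o)_o$ with $P^x_oP^y_{o'}=0$ whenever $(x,y)$ is asked with positive probability and $(o,o')$ loses.*
- *If $T$ does not halt, every finite-dimensional entangled strategy wins with probability at most $1/2$.*
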